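# Exact Sample Complexity of Best-arm Identification under an Adversarial Attack

Claude

*Autonomous unpublished manuscript*

## Abstract

An attacker who lowers rewards can make a UCB learner certify the wrong arm within a few rounds [1]. In this work I determine how many rounds it takes to certify the right arm while such an attack is in progress. The answer is an explicit function $T^*$ of the gaps, the confidence level and the attacker's budget $C$. A UCB learner with a rule based on squared pull counts stops within $(1+o(1))T^*$ rounds against every adaptive attack, and I give a finite-sample bound for it. On Gaussian arms the leading constant is optimal, including when the attack costs the learner as many samples as the noise does. No learner with a continuous limiting allocation beats $T^*$ on any instance, and no learner of any kind beats it on one instance without exceeding it on another.

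## 1 Introduction

In a stochastic multi-armed bandit (MAB), a learner repeatedly pulls one of $K$ arms and observes a random reward. In fixed-confidence best-arm identification, it must stop as early as possible and name the arm with the largest mean, with error probability at most $\delta$. When the rewards can be trusted, the sample complexity is known exactly as $\delta\to0$ [3].

The attacker of [2] sees each reward and lowers it before it reaches the learner. Pendyala [1] applied this attack to UCB with the count-based stopping condition of [4]. The learner then returns the attacker's target after a number of rounds that does not depend on the means. No defence is possible against an unlimited attacker, who can simply simulate another instance. So suppose the total perturbation is at most a known budget $C$. How long can the attacker delay a learner that must still be correct?

Let arm 1 be best, let $\Delta_j$ be the gap of arm $j$, and let the rewards be $\sigma^2$-sub-Gaussian. Define $h_j>0$ by

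$$\Delta_jh_j=C+\sigma\sqrt{2h_j\log(1/\delta)}.$$

I show that the answer is

$$T^*=\min\Big\{m+\sum_{j\ne1}n_j\ :\ m,n_j>0,\quad \frac1m+\frac1{n_j}\le\frac1{h_j}\ \text{ for all }j\neq1\Big\}.\tag{1}$$

For $C=0$ this is the Gaussian sample complexity of [3]. For equal gaps it is $(1+\sqrt{K-1})^2h_2$.

The formula charges the budget twice. The attacker can lower the average of $m$ pulls of the best arm by $C/m$. The learner must also allow for the possibility that the average of arm $j$ was lowered by $C/n_j$. A learner told the minimizer of (1) would therefore need about $T^*$ rounds.

The difficulty is that the minimizer cannot be learned. The attacker can keep the estimated gaps wrong at leading order throughout the run, or hide a strong arm and reveal it late. Analyses based on convergence of the estimates therefore do not apply. The main step here is a deterministic inequality, Lemma 2. It shows that the budget spent on misleading the allocation never does more harm than it would have done on the best arm.

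Section 2 describes the attack and the notation, and section 3 gives the learner and validates its stopping condition. Section 4 proves the upper and lower bounds and treats attackers who can also raise rewards. Related work and conclusions are in sections 5 and 6.

## 2 Attack on a best-arm learner

There are $K\ge2$ independent arms. The rewards of arm $i$ are i.i.d. and $\sigma^2$-sub-Gaussian with mean $\mu_i$, where $\sigma>0$. In round $t$ the pulled arm produces $r_t^0$ and the learner sees $r_t=r_t^0-\alpha_t$. The attacker knows the means and the learner's algorithm, and chooses $\alpha_t$ after seeing $r_t^0$ and the past.

An *attack* has $\alpha_t\ge0$, as in [1], and $\sum_t\alpha_t\le C$ on every run. A *signed attack* has $\alpha_t\in\mathbb R$ and $\sum_t|\alpha_t|\le C$.

The learner knows $\sigma$, $C\ge0$ and $\delta\in(0,1)$. It may randomize, and it stops after $\tau$ pulls. It is *$(C,\delta)$-correct* if, on every instance and under every attack, it stops with a suboptimal arm with probability at most $\delta$. In the analysis arm 1 is a best arm, assumed unique in all statements about $\tau$. Unless marked otherwise, sums over arms omit arm 1.

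**Notation:**

$$
\begin{aligned}
n_i,\ \hat\mu_i&:=\text{current pull count and post-attack empirical mean of arm } i\\
Y_{i,k}&:=\text{mean of the first $k$ pre-attack rewards of arm } i\\
\Delta_j&:=\mu_1-\mu_j,\qquad \Delta_{\min}:=\min_{j\ne1}\Delta_j,\qquad H:=\textstyle\sum_j\Delta_j^{-2}\\
L&:=\log(1/\delta),\qquad s:=\sigma\sqrt{2L},\qquad \varphi(u):=Cu+s\sqrt u
\end{aligned}
$$

Thus $\varphi(1/h_j)=\Delta_j$, and the constraints in (1) read $\varphi(1/m+1/n_j)\le\Delta_j$.

**Lemma 1:** *Problem (1) has a unique minimizer $(m^*,n^*)$. It is the only positive solution of*

$$\varphi(1/m+1/n_j)=\Delta_j\quad(j\ne1),\qquad m^2=\sum_jn_j^2.\tag{2}$$

*Moreover,*

$$T^*=\max_{p\ge0,\ \|p\|_2=1}\ \sum_j(1+p_j)^2h_j,\tag{3}$$

*and $\|h\|_1\le T^*\le\|h\|_1+3\|h\|_2$ and $m^*\le\|h\|_2+\|h\|_\infty$.*

*Proof.* The first equations in (2) give $n_j/m=h_j/(m-h_j)$. On $m>\|h\|_\infty$, the sum of the squares of these ratios decreases strictly from $\infty$ to $0$. So (2) has exactly one solution $(m^*,n^*)$.

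For feasible $(m,n)$ and a unit vector $p\ge0$, Cauchy–Schwarz gives

$$m+\sum_jn_j=\sum_j(n_j+p_j^2m)\ge\sum_j\frac{(1+p_j)^2}{1/n_j+1/m}\ge\sum_j(1+p_j)^2h_j.$$

For $p=n^*/m^*$, equality holds exactly at $(m^*,n^*)$. This proves the first claim and (3). The bounds on $T^*$ follow by expanding (3). The bound on $m^*=\|n^*\|_2$ follows from $n_j^*=(1+p_j)h_j$. ∎

## 3 Best-arm identification using balanced UCB

Let $w_t=\sigma\sqrt{2\log(Kt^4)}$ and $s_t=s+w_t$. The learner first pulls each arm once. At time $t\ge K$, meaning after $t$ pulls, it acts as follows, breaking ties arbitrarily.

1. Find the UCB arm
$$a=\arg\max_i\Big\{\hat\mu_i+\frac C{n_i}+\frac{s_t}{\sqrt{n_i}}\Big\}.$$
2. If $n_a^2<\sum_{i\ne a}n_i^2$, pull $a$.
3. Otherwise find the arm $j\ne a$ with the largest
$$B_j=\hat\mu_j+\frac C{n_j}+s_t\sqrt{\frac1{n_j}+\frac1{n_a}}.$$
If $\hat\mu_a\ge B_j$, stop and output $a$. If not, pull $j$.

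I call this learner *balanced UCB*. It never solves (1) and uses no forced exploration.

### 3.1 Validating the stopping condition

**Proposition 1:** *Balanced UCB is $(C,\delta)$-correct, even against signed attacks.*

*Proof.* Suppose it stops at time $t$ with a suboptimal arm $a$. Put $k=n_1$ and $l=n_a$. Since step 3 was reached, $l\ge k$, so the attack has changed $\hat\mu_a-\hat\mu_1$ by at most $C/k$. From $\hat\mu_a\ge B_1$ and $t\ge k+l$,

$$Y_{a,l}-Y_{1,k}\ge s_{k+l}\sqrt{1/k+1/l}.$$

For fixed $(a,k,l)$ this has probability at most $\exp(-s_{k+l}^2/2\sigma^2)\le\delta/(K(k+l)^4)$. A union bound finishes the proof, since $\sum_{k,l\ge1}(k+l)^{-4}<1$. ∎

## 4 Sample complexity under attack

### 4.1 Rounds that suffice

**Theorem 1:** *For every instance, every $C$ and $\delta$, and every attack, balanced UCB has $\mathbb E\tau<\infty$ and*

$$\mathbb E\tau\le\Big(\sqrt{T^*}+17\,w_{\mathbb E\tau}\sqrt H\Big)^2+2K+1.\tag{4}$$

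*In particular, on a fixed instance, $\mathbb E\tau\le T^*+O(\sqrt{T^*\log T^*})$ uniformly over attacks as $C+\log(1/\delta)\to\infty$.*

The proof shows that no arm is pulled much more often than the minimizer of (1) prescribes. It rests on the next lemma, in which $c_i$ will be the amount spent on hiding arm $i$.

**Lemma 2:** *Let $m>0$ and $n_i>0$ $(i\ne1)$ satisfy $\sum_in_i^2\le m^2$. Suppose $n_j>n_j^*$ for some $j$, and put*

$$F=\varphi(1/n_j^*+1/m)-\Delta_j.$$

*Let $c_i\ge0$ satisfy $\sum_ic_i\le C$ and $\sum_ic_i<mF$. Then some $i\notin\{1,j\}$ has*

$$\varphi(1/n_i+1/m)-\Delta_i-c_i/n_i>F.$$

*Proof.* Suppose there is no such $i$. Since $F>0$, equation (2) gives $\rho:=m/m^*<1$. Put

$$v=\frac1{n_j^*}+\frac1m,\qquad D=\frac s{\sqrt v},\qquad G=(1-\rho)C+(1-\sqrt\rho)D,\qquad M=\min(C,G).$$

The number $v^*=1/n_j^*+1/m^*$ satisfies $v^*\ge\rho v$ and $m(v-v^*)=1-\rho$. Therefore

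$$mF=(1-\rho)\Big(C+\frac s{\sqrt v+\sqrt{v^*}}\Big)\le G,$$

and so $\sum_ic_i\le M$.

Let $k_i=\rho n_i^*$, so that $\sum_ik_i^2=m^2$. I claim that every $i\notin\{1,j\}$ with $n_i<k_i$ has $c_i>0$ and

$$k_i^2-n_i^2\le\frac{c_i}M(1-\rho^2)(n_j^*)^2.\tag{5}$$

Summing (5) over these arms gives

$$\sum_{i\notin\{1,j\}}(k_i^2-n_i^2)\le(n_j^*)^2-k_j^2<n_j^2-k_j^2.$$

Then $m^2<\sum_in_i^2$, a contradiction. It remains to prove the claim.

*A lower bound on $c_i$.* Fix such an $i$ and write $n_i=z^2k_i$ with $0<z<1$. Set

$$u=\frac1{n_i}+\frac1m,\qquad \bar u=\frac1{k_i}+\frac1m,\qquad \gamma=\frac{k_i}{n_j^*},\qquad y=\frac{k_i}m,\qquad q=\sqrt{v/\bar u}.$$

Then $\Delta_i=\varphi(\rho\bar u)$, $s/\sqrt{\bar u}=qD$, $k_i\bar u=1+y$ and $q^2=(\gamma+y)/(1+y)$. Since the conclusion of the lemma fails for $i$, and $F\le G/m$,

$$c_i\ge n_i\big[\varphi(u)-\varphi(\bar u)\big]+z^2\Big(k_i\big[\varphi(\bar u)-\varphi(\rho\bar u)\big]-yG\Big).$$

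For the first term, $n_i(u-\bar u)=1-z^2$ and $u\le\bar u/z^2$ give

$$n_i[\varphi(u)-\varphi(\bar u)]=(1-z^2)\Big(C+\frac s{\sqrt u+\sqrt{\bar u}}\Big)\ge(1-z^2)C+z(1-z)qD.$$

For the second term,

$$
\begin{aligned}
k_i[\varphi(\bar u)-\varphi(\rho\bar u)]&=(1+y)\big[(1-\rho)C+(1-\sqrt\rho)qD\big]\\
&\ge(1+y)\min(q^2,1)\,G=\big(\min(\gamma,1)+y\big)G.
\end{aligned}
$$

Together these give

$$M\ge c_i\ge(1-z^2)C+z(1-z)qD+z^2\min(\gamma,1)\,G.\tag{6}$$

The middle term is positive, so $c_i>0$. If $\gamma\ge1$, the right side of (6) would exceed $M$. Hence $\gamma<1$. It follows that $q\ge\sqrt\gamma\ge\gamma$, and (6) gives $c_i\ge\gamma M$.

*An upper bound on $1-z$.* In (6) use $G\ge M$, $q\ge\gamma$ and $1+z\ge2z$ to get

$$z^2(1-\gamma)M\ge(1-z^2)(C-M)+z(1-z)\gamma D\ge z(1-z)\gamma\,[2(C-M)+D].$$

Also, $M\le G$ gives

$$\rho M\le(1-\rho)(C-M)+(1-\sqrt\rho)D\le(1-\sqrt\rho)\,[2(C-M)+D].$$

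Combining the last two displays and using $z<1$,

$$\gamma(1-z)\le(1-\gamma)(1-\sqrt\rho)/\rho.$$

This implies $\gamma(1-z^4)\le1-\rho^2$. Indeed, that inequality is immediate if $\gamma\le1-\rho^2$. Otherwise $1-\gamma<\rho^2$, and

$$\gamma(1-z^4)\le4\gamma(1-z)\le4\rho(1-\sqrt\rho)\le(1+\rho)(1+\sqrt\rho)(1-\sqrt\rho)=1-\rho^2.$$

Finally $k_i^2-n_i^2=\gamma^2(1-z^4)(n_j^*)^2\le\gamma(1-\rho^2)(n_j^*)^2$ and $\gamma\le c_i/M$. This proves (5). ∎

To handle the noise, call a time $t\ge K$ *good* if

$$|Y_{1,k}-Y_{i,l}-\Delta_i|\le w_t\sqrt{1/k+1/l}\qquad\text{for all } i\ne1\text{ and all }k,l\ge1\text{ with }k+l\le t.$$

By a union bound, $t$ is bad with probability at most $t^{-2}$. So the number $Z$ of bad times has $\mathbb EZ\le1$. It depends only on the pre-attack rewards, and not on $C$, $\delta$ or the attack.

The next lemma allows upward perturbations, for use in section 4.3. Fix a run on which the total amount subtracted, $\sum_t\max(\alpha_t,0)$, is at most $C$. Let $b_j$ be the total amount added to rewards of arm $j$. In Theorem 1, $b_j=0$.

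**Lemma 3:** *If the learner chooses to pull $j\ne1$ at a good time $t$, then*

$$n_j\le n_j^*+\frac{4\eta}{\Delta_j},\qquad\text{where }\ \eta=b_j+3w_t\sqrt{n_j}.$$

*Proof.* Assume $n_j>n_j^*$. Write $Y_i=Y_{i,n_i}$, and let $c_i$ be the amount subtracted from arm $i$ so far. Then $Y_i-c_i/n_i\le\hat\mu_i\le Y_i+b_i/n_i$.

*Case 1: the UCB arm $a$ is not arm 1.* If $j=a$, its UCB index is at least that of arm 1, which is at least $Y_1+w_t/\sqrt{n_1}$. If $j\ne a$, then $n_a\ge n_j$ and

$$B_j\ge B_1\ge Y_1+s/\sqrt{n_a}+w_t/\sqrt{n_1}.$$

In both situations,

$$Y_j+\varphi(1/n_j)+b_j/n_j+\sqrt2\,w_t/\sqrt{n_j}\ge Y_1+w_t/\sqrt{n_1}.$$

Since $t$ is good, $\Delta_j\le\varphi(1/n_j)+\eta/n_j$. Since $n_j>n_j^*>h_j$, also $\varphi(1/n_j)\le\Delta_j\sqrt{h_j/n_j}$. Hence

$$\eta\ge\Delta_j\big(n_j-\sqrt{n_jh_j}\big)\ge\Delta_j(n_j-h_j)/2,$$

which is stronger than required.

*Case 2: $a=1$.* Put $m=n_1$, so that $m^2\ge\sum_in_i^2$. Let $u_i=1/n_i+1/m$ and $V_i=B_i-Y_1+C/m$. Since $t$ is good and $u_j\le2/n_j$,

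$$V_i\ge\varphi(u_i)-\Delta_i-c_i/n_i\quad(i\ne1),\qquad V_j\le\varphi(u_j)-\Delta_j+\eta/n_j.$$

Arm $j$ maximizes $V_i$. The learner did not stop, so $B_j>\hat\mu_1\ge Y_1-c_1/m$. Therefore

$$mV_j>C-c_1\ge\sum_{i\ne1}c_i.$$

Let $F$ be as in Lemma 2. If $V_j\le F$, that lemma applies and gives an arm with $V_i>F\ge V_j$, which is impossible. So $F<V_j$, and hence

$$\varphi(1/n_j^*+1/m)-\varphi(1/n_j+1/m)<\eta/n_j.$$

Both arguments of $\varphi$ lie in $(0,2/n_j^*]$, because $m\ge n_j>n_j^*$. On that interval,

$$\varphi'\ge\varphi'(2/n_j^*)\ge\tfrac14n_j^*\,\varphi(2/n_j^*)\ge\tfrac14n_j^*\Delta_j.$$

The last step uses $n_j^*\le m^*$. Thus $\Delta_j(n_j-n_j^*)/(4n_j)<\eta/n_j$, as required. ∎

*Proof of Theorem 1.* Fix a finite $t$ with $K\le t\le\tau$. Put $P_j=n_j^*+4b_j/\Delta_j$ and $Q_j=12w_t/\Delta_j$. The inequality $n\le P+Q\sqrt n$ implies $n\le P+Q\sqrt P+Q^2$.

Apply Lemma 3 at the last good time before $t$ at which $j$ was chosen, if there is one. At time $t$ this gives $n_j\le n_j^*+\xi_j$, where

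$$\xi_j=4b_j/\Delta_j+Q_j\sqrt{P_j}+Q_j^2+1+Z_j$$

and $Z_j$ counts the pulls of $j$ chosen at bad times.

Arm 1 is chosen only when $n_1^2\le\sum_{j\ne1}n_j^2$. In step 2 this is the rule itself, and in step 3 it follows from $n_1\le n_a$. Hence, at time $t$,

$$n_1\le\|n^*+\xi\|_2+1\le m^*+\sum_j\xi_j+1.\tag{7}$$

Adding the counts gives $t\le T^*+2\sum_j\xi_j+1$. Put $S=T^*+8\sum_jb_j/\Delta_j$. Since $\sum_jP_j\le S$, Cauchy–Schwarz gives

$$
\begin{aligned}
t&\le S+24w_t\sqrt{HS}+288w_t^2H+2K+2Z-1\\
&\le\big(\sqrt S+17w_t\sqrt H\big)^2+2K+2Z-1.
\end{aligned}\tag{8}
$$

For an attack, $S=T^*$. Apply (8) with $t=\min(\tau,T)$ and take expectations. Both $w_t$ and $w_t^2$ are concave in $t$, so by Jensen's inequality $\mathbb E\min(\tau,T)$ satisfies (4) in place of $\mathbb E\tau$. The right side grows only logarithmically, so these expectations are bounded in $T$. Letting $T\to\infty$ proves (4). ∎

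### 4.2 Rounds that the attacker can force

Fix $c\ge0$, set $C=cL$, and let $\delta\to0$. For $c>0$ this is the regime in which attack and noise both matter at first order. The quantities $\bar h=h/L$ and $\bar T(\mu)=T^*/L$ do not depend on $\delta$, and $\bar T$ is continuous by (3).

In this subsection all arms are Gaussian with variance $\sigma^2$, and a *learner* is a family of $(cL,\delta)$-correct learners, one for each $\delta$. Its sample complexity under attack is

$$U(\mu)=\inf\Big\{u:\ \sup_{\text{attacks}}\mathbb P_\mu(\tau>uL)\to0\Big\}.$$

Write $\mathbf n$ for the vector of all $K$ counts at stopping. Call the learner *regular* if, on every unattacked instance $x$ with a unique best arm, $\mathbf n/L$ converges in probability to a finite vector $A(x)$ that is continuous in $x$. This places no condition on how it reacts to data that look manipulated.

**Theorem 2:**

*(a) Every regular learner has $U(\mu)\ge\bar T(\mu)$ and $\liminf_{\delta\to0}\sup_{\text{attacks}}\mathbb E_\mu\tau/T^*\ge1$ on every instance $\mu$.*

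*(b) If any learner has $U\le\bar T$ on all instances, then it is regular and $U=\bar T$ on all instances. Moreover, $A_1(x)^2=\sum_{j\ne1}A_j(x)^2$ whenever arm 1 is best in $x$.*

*(c) Every learner has $U(\mu)\ge\|\bar h\|_1\ge\bar T(\mu)-3\|\bar h\|_2$ on every instance.*

Balanced UCB has $U\le\bar T$ by (8). It is therefore regular and optimal among regular learners on every instance, and

$$\lim_{\delta\to0}\ \sup_{\text{attacks}}\frac{\mathbb E_\mu\tau}{T^*}=1.$$

Part (b) shows that a learner can beat $\bar T$ on one instance only by exceeding it on another. It also shows that the balance of squared counts is forced.

For the proof, call $v\in[0,\infty)^K$ a *limit allocation* at $x$ if, without attack,

$$\limsup_{\delta\to0}\mathbb P_x(\tau<\infty,\ \mathbf n/L\in O)>0\quad\text{for every neighbourhood $O$ of }v.$$

If $U(x)<\infty$, then $\mathbf n/L$ lies in a fixed compact set with probability tending to one. In that case a limit allocation exists, and if it is unique then $\mathbf n/L$ converges to it in probability. Let $e_i$ denote the $i$th unit vector.

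**Lemma 4:** *Let $v$ be a limit allocation at an instance $x$ with best arm 1.*

*(i) All coordinates of $v$ are positive, and*

$$x_1-x_j\ge\frac c{v_j}+\sigma\sqrt{2\Big(\frac1{v_1}+\frac1{v_j}\Big)}\qquad(j\ne1).\tag{9}$$

*Equivalently, $Lv$ is feasible in (1) for the instance $x+(c/v_1)e_1$.*

*(ii) If $\varepsilon=0$ or $0<\varepsilon<c/v_1$, then $U(x+\varepsilon e_1)\ge\|v\|_1$.*

*Proof.* (i) It suffices to prove (9) for every $v'$ that is strictly larger than $v$ in each coordinate, and then let $v'\downarrow v$. Suppose it fails for some $v'$ and $j$. Put $u=1/v_1'+1/v_j'$ and choose $d$ with

$$\max(0,\ x_1-x_j-c/v_j')<d<\sigma\sqrt{2u}.$$

Define

$$y=x-\frac d{uv_1'}e_1+\frac d{uv_j'}e_j,\qquad \lambda=y+\frac c{v_j'}e_j.$$

Then $\lambda_j>\lambda_1$. On $\lambda$, let the attacker subtract $c/v_j'$ from each of the first $\lfloor v_j'L\rfloor$ rewards of arm $j$. This costs at most $C$.

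Let $E$ be the event that the learner stops with $\mathbf n\le Lv'$ and outputs arm 1. It depends only on the learner's randomness and the first $\lfloor v_i'L\rfloor$ observations of each arm $i$. These have the same law on the attacked instance $\lambda$ as on the unattacked instance $y$. Correctness therefore gives $\mathbb P_y(E)\le\delta$.

Let $\Lambda$ be the log-likelihood ratio of $x$ to $y$ on these observations. Under $x$ it has variance $O(L)$ and mean $(\kappa+o(1))L$, where $\kappa=d^2/(2\sigma^2u)<1$. For $\kappa<\kappa'<1$,

$$\mathbb P_x(E)\le\mathbb P_x(\Lambda>\kappa'L)+e^{\kappa'L}\delta\to0.$$

Under $x$, all other outputs together have probability at most $\delta$. So $\mathbb P_x(\tau<\infty,\ \mathbf n\le Lv')\to0$, contradicting the definition of $v$.

(ii) For $\varepsilon=0$, use no attack. Otherwise, on $x+\varepsilon e_1$, subtract $\varepsilon$ from each of the first $\lfloor C/\varepsilon\rfloor$ rewards of arm 1. This reproduces every unattacked run on $x$ that stops with $\varepsilon n_1\le C$. In particular, it reproduces all runs with $\mathbf n/L$ close enough to $v$. ∎

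*Proof of Theorem 2.* (a) For $c=0$, Lemma 4(i) gives $\|A(\mu)\|_1\ge\bar T(\mu)$, and no attack is needed.

For $c>0$, let $x_\varepsilon=\mu-\varepsilon e_1$ for $0\le\varepsilon<\Delta_{\min}$. The function $\varepsilon A_1(x_\varepsilon)$ is continuous and vanishes at $0$. It tends to infinity as $\varepsilon\uparrow\Delta_{\min}$, because (9) gives $A_1(x_\varepsilon)\ge2\sigma^2/(\Delta_{\min}-\varepsilon)^2$. Let $\varepsilon_0$ be the first point at which it equals $c$.

For $\varepsilon<\varepsilon_0$, the attack of Lemma 4(ii) on $\mu$ makes $\tau/L\to\|A(x_\varepsilon)\|_1$ in probability. As $\varepsilon\uparrow\varepsilon_0$, this limit tends to $\|A(x_{\varepsilon_0})\|_1$. By Lemma 4(i), $LA(x_{\varepsilon_0})$ is feasible for $x_{\varepsilon_0}+\varepsilon_0e_1=\mu$. So $\|A(x_{\varepsilon_0})\|_1\ge\bar T(\mu)$, and both claims follow.

(b) Let $v$ be a limit allocation at $x$. Lemma 4(ii), the assumption $U\le\bar T$ and the continuity of $\bar T$ give

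$$\|v\|_1\le\bar T\big(x+(c/v_1)e_1\big).$$

Since $Lv$ is feasible for that instance, it is the minimizer. By Lemma 1,

$$x_1-x_j=\frac c{v_j}+\sigma\sqrt{2\Big(\frac1{v_1}+\frac1{v_j}\Big)}\quad(j\ne1),\qquad v_1^2=\sum_jv_j^2.\tag{10}$$

The first equations make each $v_j$ a decreasing function of $v_1$, so (10) has at most one positive solution. Hence the limit allocation $A(x)$ is unique, and $\mathbf n/L\to A(x)$ in probability.

Locally in $x$, the coordinates of $A(x)$ are bounded away from zero by (9). They are bounded above because $\|A(x)\|_1\le\bar T(x)$. So if $x^{(k)}\to x$, every limit point of $A(x^{(k)})$ solves (10) and equals $A(x)$. The learner is therefore regular, and (a) gives $U=\bar T$.

(c) If $U(\mu)<\infty$, take a limit allocation $v$ at $\mu$. By (9), $v_j\ge\bar h_j$ for all $j\neq1$. Now use Lemma 4(ii) with $\varepsilon=0$, and Lemma 1. ∎

The proof has two further consequences. First, comparing (10) with (2) gives $\varepsilon_0=C/m^*$ for balanced UCB. So the strongest attack on it is, to first order, a constant shift of the best arm by that amount.

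Second, for $c>0$ the solution of (10) is not the cheapest vector satisfying (9). Keeping (9) tight gives $dv_j/dv_1>-(v_j/v_1)^2$, so $d\|v\|_1/dv_1>0$ at that solution. A learner that tracks the cheapest certificate for the observed means, in the manner of [3], thus cannot attain $T^*$. It pulls the best arm too rarely.

### 4.3 Attacks that can also raise rewards

Signed attacks include attacks, so the lower bounds of Theorem 2 apply to them. The upper bound extends as follows.

**Theorem 3:** *Against signed attacks, balanced UCB satisfies (4) with $T^*$ replaced by $T^*+8C/\Delta_{\min}$, which is at most $T^*+8\|h\|_\infty$. If $C=cL$ and $\|h\|_2\ge13\|h\|_\infty$, then $\tau\le(1+o(1))T^*$ with probability tending to one as $\delta\to0$, uniformly over signed attacks.*

*Proof.* The first claim follows from (8), since $\sum_jb_j\le C$ and $C\le\Delta_{\min}\|h\|_\infty$.

For the second claim, let $R=\|h\|_2/\|h\|_\infty$ and fix a run with $Z\le\sqrt L$. By (8), $\tau=O(L)$. By (7) and Lemma 1, for large $L$,

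$$n_1\le m^*+4C/\Delta_{\min}+o(L)\le W:=(R+6)\|h\|_\infty.$$

Let $b$ be the total amount added on this run, and put $\theta=b/W\le\Delta_{\min}/(R+6)$.

Increase $\mu_1$ and all pre-attack rewards of arm 1 by $\theta$, and let the attacker subtract a further $\theta$ at each pull of that arm. The observations and the good times do not change. The total amount subtracted is now at most $C-b+\theta W=C$. Since (8) holds run by run, it applies to the gaps $\Delta_j+\theta$, with

$$S\le T^*(\Delta+\theta)+8b/\Delta_{\min}.$$

The product $\Delta_jh_j=C+s\sqrt{h_j}$ decreases as the gap grows. So increasing the gap by $\theta$ lowers $h_j$ by at least $h_j\theta/(\Delta_j+\theta)$, and also $\Delta_jh_j\le\Delta_{\min}\|h\|_\infty$. By (3),

$$T^*(\Delta)-T^*(\Delta+\theta)\ge\sum_j\frac{h_j\theta}{\Delta_j+\theta}\ge\frac{R+6}{R+7}\cdot\frac{\theta\|h\|_2^2}{\Delta_{\min}\|h\|_\infty}=\frac{R^2}{R+7}\cdot\frac b{\Delta_{\min}}\ge\frac{8b}{\Delta_{\min}}.$$

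Thus $S\le T^*$, and (8) gives the claim. ∎

## 5 Related work

The attack model is from [2], where a constant shift of the rewards appears as the oracle attack. Attacks on unknown learners and cheaper attacks on UCB were given in [5] and [6], for regret minimization. The application to best-arm identification is from [1].

The closest earlier defences widen confidence intervals by $C/n$ inside an elimination algorithm [7][8]. Their analysis eliminates arm $j$ after about $h_j$ pulls, up to constant and logarithmic factors, and so gives the order of $T^*$ but not its value. Identification has also been studied under random contamination [9][10], and with a fixed horizon against an adversary who acts before seeing the chosen arm [11]. For regret, Jin and Zhou [12] recently obtained the exact Lai–Robbins constant under corruption. Their adversary also acts before the learner, and the constant is exact when the corruption is $o(\log T)$. Here the attacker acts after seeing the reward, and its budget is large enough to change the leading constant.

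The parts of balanced UCB have known sources. Without attacks, the identity $m^2=\sum_jn_j^2$ characterizes the optimal Gaussian allocation together with the tight constraints [13][3]. It was used as a sampling rule in [14] and generalized in [15]. A UCB leader is used in [16], a challenger chosen by an upper confidence bound in [17], and a stopping condition based on counts in [4]. The change of measure in Lemma 4 follows [18]. To my knowledge, the formula (1) for $C>0$, Lemma 2, and the resulting optimality under attack are new.

## 6 Conclusion

The sample complexity of best-arm identification under the reward-lowering attacks of [1] is given by the classical Gaussian formula, with $2\sigma^2\log(1/\delta)/\Delta_j^2$ replaced by $h_j$. A UCB learner attains it by balancing squared pull counts, and every learner that attains it on all instances must satisfy the same balance in the limit.

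Two limits remain. For learners that are not regular, the lower bound on a single instance is Theorem 2(c), which may be below $T^*$ by $3\|h\|_2$. For signed attacks on instances with $\|h\|_2<13\|h\|_\infty$, I have not removed the additive term $8C/\Delta_{\min}$.
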